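# Fixed-Interval Adaptive Policy Iteration for LQR Diverges under Arbitrarily Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bradtke, Ydstie and Barto showed that Q-function policy iteration, with a fixed estimation interval, converges for noise-free Linear Quadratic Regulation (LQR). We show that this result extends to no level of nondegenerate Gaussian process noise. Take any controllable plant with $n$ states, positive definite costs and Gaussian exploration. Take any fixed interval longer than $d+n$, where $d$ is the number of Q-function parameters. Then, with probability one, the sum of the norms of the state and the gain tends to infinity along the update times. The same holds for the bias-corrected least-squares temporal difference estimator.

For that estimator and undiscounted costs, nondecreasing intervals $N_k$ can restore convergence exactly when $N_k/\log^2k\to\infty$. Finally, suppose that the optimal gain is stabilizing, a large enough gain limit is imposed and the noise is small. Then a model-based controller with the same fixed interval is mean-square stable, while under policy iteration the state tends to infinity almost surely.

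## 1 Introduction

An adaptive controller that is handed a stabilizing feedback should at least not lose the plant permanently. Bradtke, Ydstie and Barto [4] improve such a feedback without a model. They apply the current gain for $N$ steps, fit its Q-function by recursive least squares (RLS), and switch to the greedy gain. For a noise-free, persistently excited plant, they show that one finite $N$ serves for all time. In this paper we ask what remains of that result when there is a little process noise.

Two difficulties are expected. RLS becomes biased, which led to the least-squares temporal difference (LSTD) method of Bradtke and Barto [3] and its use in policy iteration [9]. Also, a fixed interval will occasionally give a poor estimate. One might hope that this causes only a burst, during which the large signals reveal the error.

We show that bursts do not correct themselves in this way. Informally, when the state has size $X$, the noise in the Bellman equation also has size $X$, while the exploration still has size one. The estimated curvature of the Q-function in the control is then as large as its estimated slope. An update therefore changes the control by order one and the gain by order $1/X$. On a growing trajectory these changes are summable, so a destabilizing gain freezes in place.

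Existing guarantees avoid this regime. Krauth, Tu and Recht [8] analyze finitely many LSTD iterations on data from a fixed stabilizing controller. Abbasi-Yadkori, Lazić and Szepesvári [1] use phases that lengthen with the horizon. Pang and Jiang [12] prove robustness to small evaluation errors. Direct and model-based methods are compared by Song and Iannelli [13], and by Tu and Recht [14], who prove polynomial gaps in sample complexity. The gap we obtain is between stability and almost sure divergence.

The closest negative results we know concern local Q-learning rules on infinite state spaces [2] and unstable plants with bounded controls [6]. Here the function class is exact and the controls are unconstrained. Our proofs borrow the device of treating noise as a control input [11, Chapter 7], and the familiar principle that a heavy-tailed sum deviates through a few large terms.

## 2 Problem Statement

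Consider the system and one-step cost

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad c_t=x_t'Ex_t+u_t'Fu_t,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and discount factor $0<\gamma\le1$. The $k$th estimation interval starts at time $t_k$ and has length $N_k$. During it, $u_t=U_kx_t+e_t$. We assume throughout that:

- $\{A,B\}$ is controllable, and $E$ and $F$ are positive definite.
- The vectors $w_t\sim\mathcal N(0,W)$ and $e_t\sim\mathcal N(0,\Sigma)$ are all independent, and $W$ and $\Sigma$ are positive definite.

Write $A_U=A+BU$. A gain $U$ is *stabilizing* if all eigenvalues of $A_U$ lie strictly inside the unit circle, and *totally destabilizing* if all lie strictly outside. Let $K_U$ be the solution of

$$K-\gamma A_U'KA_U=E+U'FU\tag{2}$$

whenever it is unique. The optimal gain is $U^*$, and $\mathcal F_k$ is the history at time $t_k$. The letter $C$ denotes positive constants that may change from line to line.

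## 3 Estimation of Q-functions from Noisy Data

Let $z=[x,u]$, and let $\bar z$ list its $d=(n+m)(n+m+1)/2$ quadratic monomials. We write a quadratic function as $z'Hz=\bar z'\theta$. The Q-function of a stabilizing gain $U$ has the parameter $\theta_U$ corresponding to

$$H_U=\operatorname{diag}(E,F)+\gamma[A\;B]'K_U[A\;B].$$

Define

$$\phi_t=\bar z_t-\gamma\overline{[x_{t+1},U_kx_{t+1}]}+\gamma f_k,$$

where $f_k$ is the mean of $\overline{[w,U_kw]}$ for $w\sim\mathcal N(0,W_0)$. For $\beta\in(0,\infty]$, the $k$th estimate solves

$$\Big(\beta^{-1}I+\sum_t\zeta_t\phi_t'\Big)\hat\theta_k=\beta^{-1}\hat\theta_{k-1}+\sum_t\zeta_tc_t,\tag{3}$$

with sums over the $k$th interval. We treat two estimators.

- **RLS:** $\zeta_t=\phi_t$ and $W_0=0$. This is the closed form of the recursion in [4], with the covariance reset to $\beta I$.
- **LSTD:** $\zeta_t=\bar z_t$ and $W_0=W$. This is the bias-corrected form, as in [8].

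> For $k=0,1,2,\dots$
> 1. Apply $u_t=U_kx_t+e_t$ for $N_k$ steps.
> 2. Solve (3) for $\hat\theta_k$ and form the symmetric matrix $\hat H_k$.
> 3. Set $U_{k+1}=-\hat H_{k(22)}^{-1}\hat H_{k(21)}$.

*Figure 1: Adaptive policy iteration. An update that requires inverting a singular matrix is skipped. When a gain limit $\bar R$ is explicitly imposed, step 3 is also skipped if the new gain would have norm above $\bar R$.*

We will use (3) in different coordinates. Take a block of steps that ends an interval, numbered from zero and run under the gain $U$. Let $P_0$ and $b_0$ be the matrix and vector accumulated on the two sides of (3) before the block, including the terms in $\beta^{-1}$. For an invertible matrix $L$, put $\xi_t=L^{-1}x_t$ and write

$$Q(L\xi,UL\xi+e)=\xi'K\xi+2e'G\xi+e'Je,$$

with $K$ and $J$ symmetric. Regard $p=(K,G,J)$ as a vector in $\mathbb R^d$, so that $\theta=Tp$ with $T$ invertible. Let $D$ and $Z$ have rows $\phi_t'T$ and $\zeta_t'T$. Then

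$$(Dp)_t=(\Psi K)_t+2e_t'G\xi_t+e_t'Je_t,\tag{4}$$

where

$$(\Psi K)_t=\xi_t'K\xi_t-\gamma\xi_{t+1}'K\xi_{t+1}+\gamma\operatorname{trace}\big(KL^{-1}W_0(L^{-1})'\big).$$

For RLS, $Z=D$. For LSTD, $Z$ is given by (4) with $\xi_t'K\xi_t$ in place of $(\Psi K)_t$.

The vector of costs is $a+Dp^c$, where $a_t=x_t'(E+U'FU)x_t$ and $p^c=(0,FUL,F)$. Put $P=T'P_0T$ and $b=T'b_0-Pp^c$. The estimate $p$ and the next gain $U^+$ then satisfy

$$(P+Z'D)(p-p^c)=b+Z'a,\qquad (U^+-U)L=-J^{-1}G.\tag{5}$$

## 4 Adaptive Policy Iteration with a Fixed Interval

Let $N_*=d+n+1$. For the dimensions of the beam example in [4], $N_*=252$, and the interval used there is $500$.

**Theorem 1: (Divergence of adaptive policy iteration).** *Let $N_k=N\ge N_*$. For either estimator, every $\beta$, and all initial values of the state, gain and parameters, the following hold.*

*(a) Almost surely, $\|x_{kN}\|+\|U_k\|\to\infty$. The cost incurred in the $k$th interval tends to infinity in probability. Almost surely, the intervals whose cost is below any given bound have density zero.*

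*(b) Let $U^\sharp$ be totally destabilizing and let $\delta>0$. With positive probability, $U_k$ converges to a limit within $\delta$ of $U^\sharp$ and $\|x_t\|$ grows exponentially.*

*(c) If a gain limit is imposed that exceeds the norm of some totally destabilizing gain, then $\|x_t\|\to\infty$ almost surely.*

**Proof:** We use two lemmas, which are proved in the appendices. Define

$$L(U,x)=[x,\;A_Ux,\;\dots,\;A_U^{n-1}x],$$

and let $\sigma(U,x)$ be its smallest singular value. Let $x^+$ denote the state at the end of the current interval. The first lemma says that a short burst of noise can override any previous estimate.

**Lemma 1.** *Let $U^\sharp$ be totally destabilizing with distinct closed-loop eigenvalues, and let $\delta,R>0$. There is a constant $C$, independent of the interval length, with the following property. Suppose that $N_*$ steps before the end of an interval the state is $x$, the gain has norm at most $R$, and the accumulated terms are $P_0,b_0$. Let $s\ge C(1+\|x\|+\|P_0\|^{1/4})$.*

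*(a) With conditional probability at least $\exp(-Cs^2)$, we have $\|U^+-U^\sharp\|<\delta$ and $\sigma(U^+,x^+)\ge s/C$.*

*(b) Suppose $U^*$ is stabilizing. For each $\eta\in(0,1)$ there is $\epsilon>0$, independent of $s$, the interval length and the history, such that $\|U^+-U^*\|\ge\epsilon$ with conditional probability at least $\epsilon\exp(-C(\eta^2s^2+\|x\|^2))$.*

The second lemma says that the gain hardly moves once the state is large.

**Lemma 2.** *Fix $N\ge N_*$. There is a dense set of gains, all with distinct closed-loop eigenvalues, in which each totally destabilizing member has a neighborhood $\mathcal U$ and constants $C,\alpha>0$ with the following property. Suppose an interval starts with $U\in\mathcal U$ and a state $x$ such that $\sigma=\sigma(U,x)\ge C$. Then, whatever the previous estimate, with conditional probability at least $1-\sigma^{-\alpha}$,*

$$\|U^+-U\|\le\sigma^{-1/2},\qquad \|L(U^+,x^+)-A_U^NL(U,x)\|\le C\sigma^{1/2},\tag{6}$$

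*and the state $t$ steps into the interval is within $C\sigma^{1/2}$ of $A_U^tx$ for $0\le t\le N$.*

Totally destabilizing gains form an open set, which is nonempty by pole placement. After moving $U^\sharp$ slightly and reducing $\delta$, we may assume that Lemma 2 applies on the closed ball of radius $\delta$ around $U^\sharp$.

The inverse of $A_{U^\sharp}$ is stable. Reducing $\delta$ again, we obtain an invertible $V$ and $\lambda>1$ such that $\|VA_Ux\|\ge\lambda^2\|Vx\|$ for all $x$ and all $U$ in the ball. Let $r_k$ be the smallest singular value of $VL(U_k,x_{kN})$. It is within a constant factor of $\sigma(U_k,x_{kN})$. When $r_k$ is large, (6) gives

$$r_{k+1}\ge\lambda^2r_k-Cr_k^{1/2}\ge\lambda r_k,\qquad \|U_{k+1}-U_k\|\le Cr_k^{-1/2}.$$

Suppose that $\|U_k-U^\sharp\|<\delta/2$ and $r_k\ge r$, where $r$ is so large that the above applies and

$$C\sum_{j\ge0}(\lambda^jr)^{-1/2}<\frac\delta2,\qquad C\sum_{j\ge0}(\lambda^jr)^{-\alpha}<\frac12.$$

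By induction and a union bound, with conditional probability at least $1/2$ the conclusion of Lemma 2 holds in this and every later interval. The gains then stay in the ball and converge. Also $\|x_t\|\ge r_j/C$ throughout each such interval $j$, so the state grows exponentially. Thus the event in (b), which we call $\mathcal E$, occurs.

Now suppose only that $\|x_{kN}\|+\|U_k\|\le R$. With conditional probability at least $1/2$, the state and $P_0$ after $N-N_*$ more steps are bounded by a constant. That constant does not depend on $\hat\theta_{k-1}$, which enters only $b_0$. Lemma 1(a), with radius $\delta/2$ and a large fixed $s$, then leads to the situation of the previous paragraph. Hence there is $q(R)>0$ such that

$$\Pr(\mathcal E\mid\mathcal F_k)\ge q(R)\quad\text{whenever }\|x_{kN}\|+\|U_k\|\le R.\tag{7}$$

Taking $k=0$ proves (b).

By Lévy's zero-one law, $\Pr(\mathcal E\mid\mathcal F_k)\to0$ almost surely outside $\mathcal E$. So outside $\mathcal E$ the condition in (7) holds only finitely often. The same is true on $\mathcal E$, where the state diverges. Letting $R$ run through the integers proves the first claim of (a).

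The cost of interval $k$ is at least $x_{kN}'Ex_{kN}+u_{kN+1}'Fu_{kN+1}$. Given $\mathcal F_k$, the control $u_{kN+1}$ is Gaussian with covariance at least $U_kWU_k'$. The conditional probability that the cost is below a fixed bound is therefore zero for large $\|x_{kN}\|$, and always at most $C/\|U_k\|$. So it tends to zero almost surely. Bounded convergence and the strong law for bounded martingale differences give the rest of (a).

For (c), choose $\|U^\sharp\|+\delta<\bar R$. The limit never acts on the events used to prove (7), so (7) still holds. The gains are now bounded. If $\|x_t\|\le R$ at any time, then with conditional probability at least $1/2$ the next interval starts in a fixed bounded set. The conditional probability of $\mathcal E$ at time $t$ is then bounded below, and Lévy's law applies as before. ∎

## 5 Growing Estimation Intervals

We next determine how fast the intervals must grow.

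**Theorem 2: (Required growth of the interval).** *Let $\gamma=1$, and let $N_k\ge N_*$ be deterministic and nondecreasing.*

*(a) If $N_k/\log^2k$ does not tend to infinity, then $\Pr(U_k\to U^*)=0$ for either estimator.*

*(b) If $N_k/\log^2k\to\infty$ and $U_0$ is stabilizing, run LSTD with interval lengths $\max(N_k,N)$. The probability that every $U_k$ is stabilizing and $U_k\to U^*$ tends to one as $N\to\infty$.*

**Proof:** For (a), suppose $N_k\le h\log^2k$ for infinitely many $k$. Since $U^*$ is stabilizing, there are a ball $\mathcal V$ around it, a norm $\|\cdot\|_*$ and $\lambda<1$ such that $\|A_U\|_*\le\lambda$ on $\mathcal V$. When $U_j\in\mathcal V$,

$$\|x_{t_{j+1}}\|_*\le\lambda\|x_{t_j}\|_*+\sum_{t_j\le t<t_{j+1}}\lambda^{t_{j+1}-1-t}\|Be_t+w_t\|_*.$$

The sums on the right are independent and have uniformly bounded second moments. By the strong law, there is a deterministic $R$ with the following property. Almost surely on $\{U_k\to U^*\}$, for all large $k$, at least $k/2$ indices $j\le k$ have $U_j\in\mathcal V$ and $\|x_{t_j}\|\le R$.

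For such an index, consider the time $N_*$ steps before the interval ends. Markov's inequality gives $\|x\|\le C$ and $\|P_0\|\le CN_j$ at that time, with conditional probability at least $1/2$. Lemma 1(b), with $s=CN_j^{1/4}$, yields

$$\Pr(\|U_{j+1}-U^*\|\ge\epsilon\mid\mathcal F_j)\ge(\epsilon/C)\exp\big(-C\eta^2\sqrt{N_j}\big).$$

Choose $\eta$ so that $C\eta^2\sqrt h\le1/2$. For infinitely many $k$, the sum of these probabilities over $j\le k$ is then at least $\epsilon\sqrt k/(2C)$. By the conditional Borel–Cantelli lemma, $\|U_j-U^*\|\ge\epsilon$ infinitely often, almost surely on $\{U_k\to U^*\}$. That event is therefore null.

For (b) we use a matching upper bound, proved in Appendix C.

**Lemma 3.** *Let $\gamma=1$, let $\mathcal C$ be a compact set of stabilizing gains, and let $R,\delta>0$. There is $C$ with the following property. Suppose an LSTD interval of length $N\ge C$ starts with $U\in\mathcal C$, $\|x\|\le N^{1/4}$ and a previous estimate of norm at most $R$. Then, with conditional probability at least $1-\exp(-\sqrt N/C)$, the new estimate is within $\delta$ of $\theta_U$ and $\|x^+\|\le N^{1/4}$.*

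Exact policy iteration from $U_0$ produces stabilizing gains that converge to $U^*$, and near $U^*$ it satisfies $\|U^+-U^*\|\le C\|U-U^*\|^2$ [7]. Use continuity for finitely many steps and this contraction afterwards. We obtain a compact set $\mathcal C$ of stabilizing gains and $\delta_0>0$ such that the gains stay in $\mathcal C$ as long as the estimation errors are at most $\delta_0$. If those errors also tend to zero, then $U_k\to U^*$.

For every $C$, the series $\sum_k\exp(-\sqrt{\max(N_k,N)}/C)$ converges, and its sum tends to zero as $N\to\infty$. By induction and a union bound, the conclusion of Lemma 3 with $\delta=\delta_0$ holds in all intervals with probability tending to one. On that event, the Borel–Cantelli lemma with $\delta=1,\frac12,\frac13,\dots$ shows that the errors tend to zero almost surely. ∎

## 6 Comparison with Model-Based Control

A fixed interval does not by itself force divergence. Consider the controller that estimates $[A\;B]$ by ordinary least squares from the last interval alone, and adopts the optimal gain of that model. It keeps the old gain if the new one is undefined or exceeds the gain limit.

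This controller needs no extra information. The costs are observed exactly, and the vectors $\bar z_t$ of the first interval span $\mathbb R^d$ almost surely, so they determine $E$ and $F$.

**Theorem 3: (Stability of the model-based controller).** *Suppose $U^*$ is stabilizing. Fix $N\ge N_*$ and a gain limit $\bar R>\max(\|U^*\|,\|U_0\|)$. If $\|W\|$ is small enough, the model-based controller satisfies $\sup_t\mathbb E\|x_t\|^2<\infty$.*

For large $\bar R$, Theorem 1(c) applies to the same plant, noise, exploration, interval and limit.

**Proof:** Consider one interval with $\|U\|\le\bar R$. Let $\sum_{j=0}^n\alpha_js^j$ be the characteristic polynomial of $A_U$, and form the matrix with columns

$$\sum_{j=0}^n\alpha_j[x_{t+j},e_{t+j}],\qquad 0\le t<N-n.$$

By the Cayley–Hamilton theorem it does not depend on the initial state. It equals $Y(U,e)+O(\|w\|)$, where $Y$ is linear in $e$.

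Put the $i$th unit vector at time $i(n+1)-1$ for $1\le i\le m$, and let $e$ vanish otherwise. Since $m(n+1)\le N-n$, the columns of $Y$ then span every $[0,u]$ and every $[A_U^jBu,0]$ with $j<n$. By controllability, $Y$ has full row rank for this $e$, and hence for almost every $e$. By continuity and compactness, the probability that its smallest singular value is below $\epsilon$ tends to zero with $\epsilon$, uniformly in $U$.

The smallest singular value of $[z_0,\dots,z_{N-1}]$ is at least a constant times that of the filtered matrix. So the least squares error tends to zero in probability as $W\to0$, uniformly in the initial state and in $U$.

Take $\mathcal V$, $\|\cdot\|_*$ and $\lambda$ as in Section 5, with $\mathcal V$ inside the gain limit. The optimal gain is continuous at $(A,B)$, so $\Pr(U_{k+1}\notin\mathcal V\mid\mathcal F_k)$ is uniformly small for small $W$. The numbers $g_k=\|A_{U_k}^N\|_*$ are bounded, and are at most $\lambda$ when $U_k\in\mathcal V$. Hence $\mathbb E[g_{k+1}^4\mid\mathcal F_k]\le\mu^4$ for some $\mu<1$.

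Finally, $\|x_{(k+1)N}\|_*\le g_k\|x_{kN}\|_*+\nu_k$, where the $\nu_k$ have uniformly bounded fourth moments. By the Cauchy–Schwarz inequality, $\nu_jg_{j+1}\cdots g_{k-1}$ has $L^2$ norm at most $C\mu^{k-1-j}$. Summing over $j$ bounds the second moments at the update times. The gain limit bounds them in between. ∎

## 7 Conclusions

The fixed estimation interval of [4] depends on the absence of noise. Under nondegenerate Gaussian noise of any size, no fixed $N\ge N_*$ prevents divergence, and removing the estimator's bias does not help. For undiscounted LSTD with nondecreasing intervals, the exact growth requirement is $N_k/\log^2k\to\infty$.

These results are asymptotic, and for small noise the wait before divergence may be very long. Without a gain limit we have proved almost sure divergence of the state and gain together, but not of the state alone. We have not treated bounded noise, projection of $\hat H$, or exploration that scales with the state.

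## A Proof of Lemma 1

We begin with two subsidiary lemmas. Fix a finite family of vectors $\xi_t$ and a linear map $\Psi$, and regard (4) as defining a matrix $D(e)$. Call $(\xi,\Psi)$ *regular* if:

1. $\Psi$ is injective.
2. Some $K^-$ makes every entry of $\Psi K^-$ negative.
3. There are at least $d+n-1$ vectors $\xi_t$, and they span $\mathbb R^n$ after any $d-1$ are removed.

**Lemma A1.** *Let $(\xi,\Psi)$ be regular, let $y$ be orthogonal to the range of $\Psi$, and suppose $(y,b)\ne0$. For every $p^0\in\mathbb R^d$, every $m\times n$ matrix $\Delta$ and every $\delta>0$, there is $e$ such that $D=D(e)$ is injective and*

$$(K,G,J)=p^0+(D'D)^{-1}(b+D'y)$$

*has $J$ invertible and $\|J^{-1}G+\Delta\|<\delta$.*

**Proof:** Choose $p^\dagger=(K^\dagger,G^\dagger,J^\dagger)$ near $(K^-,-\Delta,I)$, so that $J^\dagger$ is positive definite, $\Psi K^\dagger$ has negative entries, and $\|(J^\dagger)^{-1}G^\dagger+\Delta\|<\delta$. If $b\ne0$, also arrange $b'p^\dagger\ne0$.

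The function $e_t\mapsto(D(e)p^\dagger)_t$ is a strictly convex quadratic that is negative at zero. Its zero set $\mathcal S_t$ is an ellipsoid, or two points if $m=1$, and its gradient does not vanish there. A polynomial of degree at most two that vanishes on $\mathcal S_t$ is a multiple of this function. To see this, map $\mathcal S_t$ affinely to the unit sphere and compare opposite points.

Let $D^+(e)$ be $D(e)$ with the column $y$ appended if $y\ne0$. Choose $e^0\in\prod_t\mathcal S_t$ to maximize its rank. We claim that the kernel of $D^+(e^0)$ is spanned by $(p^\dagger,0)$. Here and below, the last coordinate is omitted if $y=0$.

If the claim fails, at most $d-1$ rows span the row space. Let $(K,G,J,\alpha)$ be any kernel vector, and let $t$ index a row other than these. By maximality, that row stays in the same row space as $e_t$ ranges over $\mathcal S_t$. So

$$(\Psi K)_t+\alpha y_t+2e_t'G\xi_t+e_t'Je_t$$

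vanishes on $\mathcal S_t$, and equals $\mu_t(D(e)p^\dagger)_t$ for some $\mu_t$. Since $J=\mu_tJ^\dagger$, all the $\mu_t$ are equal. Subtract this multiple of $(p^\dagger,0)$ from the kernel vector. Then $J=0$ and $G\xi_t=0$ for all these $t$, so $G=0$ by condition 3. The kernel equation becomes $\Psi K+\alpha y=0$, which forces $K=0$ and $\alpha=0$. This proves the claim.

Thus $D_0=D(e^0)$ has kernel spanned by $p^\dagger$, and its range does not contain $y$ if $y\ne0$. Choose $\ell\ne0$ orthogonal to that range, taking the orthogonal component of $y$ when $y\ne0$. Because the gradients do not vanish, there is $e^1$ such that $D=D(e^0+\epsilon e^1)$ satisfies $Dp^\dagger=\epsilon\ell+O(\epsilon^2)$.

Complete $p^\dagger$ to a basis $[p^\dagger,Y]$ and put $S=[p^\dagger/\epsilon,Y]$. As $\epsilon\to0$, the matrix $\tilde D=DS$ tends to $[\ell,D_0Y]$. This limit is injective, and its first column is orthogonal to the others. We have

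$$(D'D)^{-1}(b+D'y)=S(\tilde D'\tilde D)^{-1}(S'b+\tilde D'y).$$

If $b=0$, then $\epsilon$ times this vector tends to $p^\dagger$. If $b\ne0$, then $\epsilon^2$ times it tends to $(b'p^\dagger)p^\dagger/\|\ell\|^2$. In both cases $p^0$ is negligible. Scaling does not change $J^{-1}G$, so a small $\epsilon$ gives the result. ∎

Now consider a path $\xi_{t+1}=M\xi_t$ that supplies at least $d+n-1$ consecutive rows. Call it *good* if:

- $\gamma\lambda_i\lambda_j\ne1$ for all eigenvalues $\lambda_i,\lambda_j$ of $M$.
- Any $n$ of the $\xi_t$ indexing these rows are independent.
- No nonzero quadratic form vanishes at the first $n(n+1)/2$ of them.

**Lemma A2.** *Omit the trace term from $\Psi$.*

*(a) A good path is regular. For either estimator, $D(e)=Z(e)\Gamma$, where $\Gamma$ is invertible, independent of $e$, block diagonal, and the identity on $(G,J)$.*

*(b) If $M$ has eigenvalues $\lambda_i=(2/\gamma)^{2^i}$, $1\le i\le n$, then every path of the required length starting at a cyclic vector of $M$ is good. Moreover, $K$ is negative definite whenever $K-\gamma M'KM$ is positive definite.*

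**Proof:** On the path, $(\Psi K)_t=\xi_t'(K-\gamma M'KM)\xi_t$, and the map $K\mapsto K-\gamma M'KM$ is invertible. Regularity follows by taking $K^-$ to be the preimage of $-I$. This map is the first block of $\Gamma$ for LSTD, and $\Gamma=I$ for RLS.

In (b), a change of basis gives $\xi_t=(\lambda_1^t,\dots,\lambda_n^t)'$. Generalized Vandermonde matrices with distinct positive nodes are nonsingular. The products $\lambda_i\lambda_j$, $i\le j$, are distinct and exceed $1/\gamma$. These facts give the three conditions. Finally, the solution of $K-\gamma M'KM=X$ is $K=-\sum_{j\ge1}\gamma^{-j}(M^{-j})'XM^{-j}$. ∎

**Proof of Lemma 1:** Number the last $N_*$ steps from zero, and write $x_t=s\xi_t$ and $e_t=sv_t$. Dividing (3) by $s^4$ gives the same equation for the data $(\xi,v)$, with $P_0,b_0,W_0$ replaced by $P_0/s^4$, $b_0/s^4$, $W_0/s^2$.

Apply (5) to that equation with $L=I$. Multiply by $\tau=(1+\|b\|^2)^{-1/2}$, and rename $\tau b$ as $b$. Then $U^+=U-J^{-1}G$, where

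$$(K,G,J)=\tau p^c+(P+Z'D)^{-1}(b+\tau Z'a),\qquad \tau^2+\|b\|^2=1.\tag{8}$$

The parameters $(U,\tau,b)$ lie in a compact set, in which we include $\tau=0$. The condition on $s$ makes $\xi_0$, $P$ and $W_0/s^2$ as small as we wish. We first set these three to zero, fix $(U,\tau,b)$, and construct suitable data.

Choose $\xi_{N_*}$ cyclic for $A_{U^\sharp}$. Choose $M$ as in Lemma A2(b), conjugated so that this vector is also cyclic for $M$. Put

$$\xi_t=M^{t-N_*}\xi_{N_*}\quad(2\le t\le N_*),\qquad \xi_1=\sqrt\gamma\,\xi_2,\qquad v_1=0.$$

Row 1 of $D$ is zero. Rows $2,\dots,N_*-1$ come from a good path. On these rows $a=\Psi\kappa$ has the unique solution given by $\kappa-\gamma M'\kappa M=E+U'FU$, and $\kappa$ is negative definite.

*RLS.* Row 1 contributes nothing to (8). The other rows form a regular family, because $K^-$ is positive definite and $(\Psi K^-)_0=-\gamma\xi_1'K^-\xi_1<0$. On these rows $a$ is not in the range of $\Psi$, since $a_0=0\ne(\Psi\kappa)_0$. Let $y$ be the component of $\tau a$ orthogonal to that range. Then $(y,b)\ne0$, and (8) has the form in Lemma A1.

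*LSTD.* Set $v_0=0$, so that row 0 of $Z$ vanishes. Row 1 only adds $\tau a_1Z_1'$ to $b$, where $Z_1$ is row 1 of $Z$. If $\tau\ne0$, this term is nonzero and is multiplied by 16 when the path is doubled. We may therefore assume $\tilde b=b+\tau a_1Z_1'\ne0$. By Lemma A2(a), (8) equals

$$\tau\big(p^c+(\kappa,0,0)\big)+(D'D)^{-1}\Gamma'\tilde b,$$

with $D$ restricted to the good path. This again has the form in Lemma A1.

In both cases, Lemma A1 with $\Delta=U^\sharp-U$ supplies the remaining $v_t$ and puts $U^+$ arbitrarily close to $U^\sharp$. In particular we can make $U^+$ totally destabilizing, with $\|U^+-U^\sharp\|<\delta$ and $\sigma(U^+,\xi_{N_*})>0$. Both $\chi=\det(P+Z'D)$ and $\det J$ are nonzero.

By continuity, these properties persist with positive margins on a ball of data $(\xi_1,\dots,\xi_{N_*},v)$. They do so for all nearby $(U,\tau,b)$ and all small $\xi_0$, $P$ and $W_0/s^2$. By compactness, finitely many balls and one set of margins serve for all parameters.

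The map from the noises $(w,e)$ to $(x_1,\dots,x_{N_*},e)$ is affine and preserves volume. A ball scaled by $s\ge1$ has volume at least $1/C$, and corresponds to noises of norm at most $Cs$. Its probability is therefore at least $\exp(-Cs^2)$. Since $\sigma(U^+,x^+)=s\,\sigma(U^+,\xi_{N_*})$, this proves (a).

For (b), Cramer's rule gives $U^+-U^*=\pi_1/\pi_0$ with $\pi_0=\chi\det(\chi J)$. Here $\pi_0$ and the entries of $\pi_1$ are polynomials in the scaled data, of bounded degree and with bounded coefficients. At the center of the appropriate ball, $|\pi_0|\ge1/C$ and $\|U^+-U^*\|\ge1/C$. So some coefficient of $\pi_1$ is bounded away from zero.

All norms on polynomials of bounded degree are equivalent. Hence the supremum of $\|\pi_1\|$ over the ball of radius $\eta$ about the origin has a positive lower bound depending only on $\eta$ and the fixed constants. The gradient of $\pi_1$ is bounded, so half of this bound holds on a ball whose radius also depends only on these quantities, inside the ball of radius $2\eta$. There $|\pi_0|\le C$, and $\pi_0\ne0$ almost everywhere. The corresponding noises have norm at most $C(\eta s+\|x\|)$, and the same density estimate proves (b). ∎

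## B Proof of Lemma 2

Let $M_U$ be the companion matrix of the characteristic polynomial of $A_U$, arranged so that $A_UL(U,x)=L(U,x)M_U$. Put $\xi_t^U=M_U^t(1,0,\dots,0)'$. Then $A_U^tx=L(U,x)\xi_t^U$.

Consider the gains for which $A_U$ has distinct eigenvalues, the $N$ rows of this path are good, and $K_U$ is nonsingular. These conditions say that finitely many polynomials in $U$ do not vanish. Placing the poles as in Lemma A2(b) satisfies all of them, so such gains are dense.

Let $U^\sharp$ be a totally destabilizing gain of this kind. Let $\mathcal U$ be a small compact neighborhood on which the same conditions hold and $A_U$ is invertible. Apply (5) to the whole interval, with $L=L(U,x)$. Note that

$$\|L^{-1}\|=1/\sigma,\qquad \sigma\le\|x\|,\qquad \|L\|\le C\|x\|.$$

Put $\omega_t=Be_t+w_t$. The vector $\omega$ determines the state path. Throughout, $\sigma$ is large and we work on the event $\|\omega\|\le\log\sigma$, whose complement has probability at most $1/\sigma$. On this event,

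$$x_t=A_U^tx+O(\log\sigma),\qquad \xi_t=\xi_t^U+O(\sigma^{-1}\log\sigma).\tag{9}$$

**Step 1: The residual is large.** Write $a=\Psi\kappa+y$, where $y=\Pi a$ and $\Pi$ projects onto the orthogonal complement of the range of $\Psi$. Let $\Pi_U$ be the corresponding projection for the path $\xi^U$ without the trace term. It is nonzero because $N>n(n+1)/2$. The map $\Psi$ for that path is injective, so (9) gives $\Pi=\Pi_U+O(\sigma^{-1}\log\sigma)$.

By (2),

$$a_t-(\Psi(L'K_UL))_t=\gamma\big(2\omega_t'K_UA_Ux_t+\omega_t'K_U\omega_t-\operatorname{trace}(K_UW_0)\big)=g_t+O(\log^2\sigma),$$

where $g_t=2\gamma\,\omega_t'K_UA_U^{t+1}x$. Hence

$$y=\Pi_Ug+O(\|x\|\sigma^{-1}\log^2\sigma).$$

The $g_t$ are independent centered Gaussians. Their standard deviations are at least $\|x\|/C$, since $K_U$, $A_U$ and $W$ are nonsingular. Consider the component of $g$ along one unit vector in the range of $\Pi_U$. Its density is at most $C/\|x\|$, so outside an event of probability $C\sigma^{-1/8}$,

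$$\|y\|\ge\|x\|\sigma^{-1/8}.\tag{10}$$

**Step 2: The estimated curvature is not identically singular.** Fix $\omega$ satisfying $\|\omega\|\le\log\sigma$ and (10). Write $(y,\;b-P(\kappa,0,0))=\rho(\hat y,\hat b)$, where $(\hat y,\hat b)$ is a unit vector and $\rho\ge\|y\|$. Then (5) reads

$$p=(\kappa,FUL,F)+\rho\,q(e),\qquad q(e)=(P+Z'D)^{-1}(\hat b+Z'\hat y).$$

With $\omega$ fixed, only $D$ and $Z$ depend on $e$. Define

$$\chi=\det(P+Z'D),\qquad \tilde G=\chi G/\rho,\qquad \tilde J=\chi J/\rho,\qquad \pi=\chi\det\tilde J.$$

These are polynomials in $e$ of bounded degree. By (10), the coefficients of $\tilde G$ are at most $C\sigma^{1/8}$ in absolute value. Those of the other three are at most $C$.

We claim that, for small $\mathcal U$ and large $\sigma$, some coefficient of $\pi$ is at least $1/C$ in absolute value. If not, take a sequence with $U\to U^\sharp$ and $\sigma\to\infty$ along which all coefficients tend to zero and $(\hat y,\hat b)$ converges. In the limit:

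- The path is the good path $\xi^{U^\sharp}$, and the trace term and $F/\rho$ vanish.
- $P=\beta^{-1}T'T$ is supported on the $J$ block, because the $K$ and $G$ columns of $T$ tend to zero with $L^{-1}$.
- $(\hat y,\hat b)$ is a unit vector, $\hat y$ is orthogonal to the range of $\Psi$, and $\pi\equiv0$.

By Lemma A2(a), $\Gamma'P=P$, so $q(e)=(P+D'D)^{-1}(\Gamma'\hat b+D'\hat y)$. Let $S_r=\operatorname{diag}(I,rI,r^2I)$. Since $D(re)=D(e)S_r$,

$$S_r\,q(re)=\big(r^{-4}P+D(e)'D(e)\big)^{-1}\big(S_r^{-1}\Gamma'\hat b+D(e)'\hat y\big).$$

For some $j\in\{0,1,2\}$, the pair $r^j(\hat y,S_r^{-1}\Gamma'\hat b)$ has a finite nonzero limit as $r\to\infty$. Choose $e$ by Lemma A1 for this limit, with $p^0=0$. For large $r$, we get $\chi(re)\ne0$ and an invertible $J$ block of $q(re)$. Thus $\pi(re)\ne0$, and this contradiction proves the claim.

**Step 3: The update is small.** The Carbery–Wright inequality [5] states that a nonzero polynomial $\pi$ of degree at most $h$ in a nondegenerate Gaussian vector satisfies

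$$\Pr\big(|\pi|\le\epsilon(\mathbb E\pi^2)^{1/2}\big)\le Ch\,\epsilon^{1/h}.$$

Since $W$ and $\Sigma$ are positive definite, the law of $e$ given $\omega$ is Gaussian, with a fixed nonsingular covariance and a mean of norm at most $C\log\sigma$. Translation by that mean changes the coefficient norm of $\pi$ by a factor of at most $(\log\sigma)^C$ in either direction. By Step 2, the conditional $L^2$ norm of $\pi$ is therefore at least $(\log\sigma)^{-C}$.

So, for some $\alpha>0$, with probability at least $1-\sigma^{-\alpha}$ we have (9), (10), $\|e\|\le\log\sigma$ and $|\pi(e)|\ge\sigma^{-1/8}$. On this event the update is defined, and

$$\|(U^+-U)L\|=\|J^{-1}G\|=\frac{\|\chi\operatorname{adj}(\tilde J)\,\tilde G\|}{|\pi|}\le\sigma^{1/4}(\log\sigma)^C\le\sigma^{1/2}.$$

This gives the first inequality of (6). Since $A_U^ix=L\xi_i^U$, it also gives $\|(U^+-U)A_U^ix\|\le C\sigma^{1/2}$ for $i\le N+n$. Now use $x^+=A_U^Nx+O(\log\sigma)$ and

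$$A_{U^+}^j-A_U^j=\sum_{i<j}A_{U^+}^{j-1-i}B(U^+-U)A_U^i.$$

It follows that $A_{U^+}^jx^+=A_U^{N+j}x+O(\sigma^{1/2})$ for $j<n$. This is the second inequality of (6). The last assertion of the lemma follows from (9). ∎

## C Proof of Lemma 3

Condition on the start of the interval. Put

$$X=\sum_t\bar z_t\phi_t',\qquad v=\sum_t\bar z_t(c_t-\phi_t'\theta_U).$$

By (3), the new error is $(\beta^{-1}I+X)^{-1}\big(\beta^{-1}(\hat\theta_{k-1}-\theta_U)+v\big)$.

We first compute the means. Let $M=[I\;U']'[A\;B]$, which is stable because its nonzero eigenvalues are those of $A_U$. If $\theta$ corresponds to $H$, the conditional mean of $\phi_t'\theta$ given $z_t$ is $z_t'(H-M'HM)z_t$. Hence $\mathbb Ev=0$ and

$$\mathbb EX=\Big(\sum_t\mathbb E\,\bar z_t\bar z_t'\Big)\mathcal L,$$

where $\mathcal L$ represents $H\mapsto H-M'HM$ and has a uniformly bounded inverse on $\mathcal C$. After the first step, $z_t$ is Gaussian with covariance at least $I/C$, so $\mathbb E(z_t'Hz_t)^2\ge\|H\|^2/C$. Therefore $\|(\mathbb EX)^{-1}\|\le C/N$.

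We next bound the deviations. We use the following fact [10]: an $h$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $r$ with probability at most $2\exp(-r^2/(2h^2))$.

Let $Y_t=[z_t,x_{t+1}]$. By uniform stability on $\mathcal C$, the sequence $(Y_t)$ is an affine, $C$-Lipschitz function of a standard Gaussian vector. So $(\sum_t\|Y_t\|^4)^{1/4}$ is convex and $C$-Lipschitz. Its mean is at most $C_1N^{1/4}$ for a constant $C_1$, because $\|x\|\le N^{1/4}$. The convex set $\Omega$ on which it is at most $2C_1N^{1/4}$ therefore has probability at least $1-2\exp(-\sqrt N/C)$.

Each entry $f$ of $X$ or $v$ is a sum over $t$ of a polynomial in $Y_t$, of degree at most four and with bounded coefficients. On $\Omega$ we have $|f|\le CN$ and

$$\|\nabla f\|^2\le C\sum_t(1+\|Y_t\|^6)\le CN^{3/2}.$$

Extend $f$ from $\Omega$ to a $CN^{3/4}$-Lipschitz function $\tilde f$. The second moments of $f$ and $\tilde f$ are polynomially bounded in $N$, so the Cauchy–Schwarz inequality on the complement of $\Omega$ gives $\mathbb Ef-\mathbb E\tilde f\to0$ uniformly. For fixed $\eta\in(0,1)$ and large $N$, it follows that

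$$\Pr(|f-\mathbb Ef|>\eta N)\le4\exp(-\eta^2\sqrt N/C).$$

When no entry deviates by more than $\eta N$ and $\eta$ is small, the estimate is defined and its error is at most $C(\eta+1/N)$. Choose $\eta$ so that this is below $\delta$ for large $N$.

Finally, $x^+$ is Gaussian with uniformly bounded mean and covariance. So $\Pr(\|x^+\|>N^{1/4})\le C\exp(-\sqrt N/C)$, and a union bound completes the proof. ∎
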